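\documentclass[]{article}
\usepackage{geometry}
\usepackage[sc]{mathpazo}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{framed}
\usepackage{mdframed}
\usepackage[colorlinks,linkcolor=blue!50!black,citecolor=green!40!black]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{lemma}[remark]{Lemma}
\newtheorem{theorem}[remark]{Theorem}

\colorlet{shadecolor}{gray!10}
\newenvironment{myproof}[1][Proof]{\begin{shaded}\begin{proof}[#1]}{\end{proof}\end{shaded}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\opt}{^{\rm opt}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Simultaneous updates in the split optimal policy iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

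\begin{abstract}
The split optimal policy iteration solves an LQR problem with block diagonal input weight by letting $n$ subsystems optimize their feedbacks in turn. We ask which of them may do so at the same time. Divide the subsystems into fixed groups that take turns, and let the members of a group update simultaneously. In continuous as well as in discrete time, this converges for every problem and every stabilizing initial guess if and only if $n\le2$ or every group has a single member. Every other schedule has a periodic orbit, already for uncoupled integrators. For three subsystems updating simultaneously in continuous time the failure is robust: on an open set of problems with two states, an open set of stabilizing initial guesses leads to exponentially growing gains, although the iteration converges locally quadratically.
\end{abstract}

\tableofcontents

\section{Introduction}

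We study linear-quadratic regulator (LQR) problems whose control input is divided among $n$ subsystems, with a block diagonal input weight. In Koltai's \emph{split optimal policy iteration}~\cite{Kol14} one subsystem at a time replaces its feedback by the best response to the feedbacks of the others. Koltai proved that this converges globally, and in continuous time locally quadratically. The procedure keeps $n-1$ subsystems waiting while one of them solves a Riccati equation. Is the waiting necessary?

\smallskip
In continuous time there are good reasons to expect that it is not. The subsystems share one cost, and the optimal feedback is the only fixed point. The derivative of every best response vanishes there~\cite[proof of Theorem~6]{Kol14}, so simultaneous updates also converge locally quadratically, however strong the coupling is. Moreover, if all subsystems simultaneously make just one policy improvement step, the result is Kleinman's iteration, which converges from every stabilizing feedback~\cite{Kle68}.

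\smallskip
We show that the waiting is nevertheless necessary. We consider all \emph{schedules} in which fixed groups of subsystems take turns and each subsystem is updated once per sweep. If $n\ge3$, a single pair that updates together destroys global convergence, both in continuous time (Theorem~\ref{thm:cont}) and in discrete time (Theorem~\ref{thm:disc}). No coupling is needed for this: periodic orbits occur for independent integrators of dimensions one and two. In continuous time, if sufficiently many subsystems all update at once, the orbit can even consist entirely of stabilizing feedbacks. We do not claim that these periodic orbits attract their neighbors. A second construction, for three subsystems updating at once in continuous time, gives exponential divergence on open sets of problems and initial guesses (Theorem~\ref{thm:blowup}).

\smallskip
That simultaneous updates can fail is a familiar fact in other settings. The block Jacobi method may diverge for a positive definite matrix with three blocks; see~\cite{Bas87} for the stability of such adjustment processes in games. Local convergence of Riccati and Lyapunov iterations in linear-quadratic games is analyzed in~\cite{NMSM24,Han26a}. The closest work is that of Handwerker et al.~\cite{Han26b}. They show that simultaneous best responses of three or more players can diverge in stochastic differential games, because control-dependent noise makes the equilibrium linearly unstable. They also observe that exact best responses and single improvement steps have the same derivative at an equilibrium. Our results show that these two methods can differ globally when that derivative is zero. Non-convergence of other algorithms in general-sum linear-quadratic games is reported in~\cite{MRJS19,SHK25}. We have not found an earlier global analysis of simultaneous best responses for a common LQR cost.

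\smallskip
The constructions use two classical facts. One is Kalman's return difference identity~\cite{Kal64}. The other is that a very weak actuator responds optimally to an unstable pole by reflecting it, and leaves stable poles almost untouched~\cite{KS72}. Our schedules are the block-sequential updates of the theory of discrete iterations~\cite{Rob86}. Damped updates and schedules that vary in time are not treated.

\smallskip
As in~\cite{Kol14}, frames mark the main results and shading marks the proofs.

\section{LQR problems: notation}
\subsection{Continuous time}\label{sec:notation}

The task is to steer $\dot x=\mat{A}x+\mat{B}u$, $x\in\R^m$, to the origin while minimizing
\[
\int_0^\infty x\tp\mat{Q}x+u\tp\mat{R}u\,dt ,
\]
where $\mat{Q}$ and $\mat{R}$ are symmetric positive definite. If $(\mat{A},\mat{B})$ is stabilizable, the optimal feedback is $\mat{F}\opt=-\mat{R}^{-1}\mat{B}\tp\mat{P}\opt$, where $\mat{P}\opt$ is the unique positive definite solution of
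\begin{equation}
\mat{A}\tp\mat{P}+\mat{P}\mat{A}-\mat{P}\mat{B}\mat{R}^{-1}\mat{B}\tp\mat{P}+\mat{Q}=\mat{0}.
\label{eq:CARE}
\end{equation}
In auxiliary problems we also allow $\mat{Q}\succeq\mat{0}$, and then always use the stabilizing solution of~\eqref{eq:CARE}. It exists if and only if $(\mat{A},\mat{B})$ is stabilizable and $(\mat{Q},\mat{A})$ has no unobservable mode on the imaginary axis~\cite[Chapter~13]{ZDG96}. It is unique, and its feedback gives the unique optimal control among those with $x(t)\to0$. At this solution the derivative of~\eqref{eq:CARE} with respect to $\mat{P}$ is the Lyapunov operator of a stable matrix, hence invertible. The stabilizing solution therefore persists under perturbations of the data and depends analytically on them.

\subsection{Discrete time}

Here $x(k+1)=\mat{A}x(k)+\mat{B}u(k)$, and the integral is replaced by a sum. The Riccati equation is
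\begin{equation}
\mat{P}=\mat{A}\tp\mat{P}\mat{A}-\mat{A}\tp\mat{P}\mat{B}(\mat{R}+\mat{B}\tp\mat{P}\mat{B})^{-1}\mat{B}\tp\mat{P}\mat{A}+\mat{Q},
\label{eq:DARE}
\end{equation}
and $\mat{F}\opt=-(\mat{R}+\mat{B}\tp\mat{P}\opt\mat{B})^{-1}\mat{B}\tp\mat{P}\opt\mat{A}$.

\section{Split optimal policy iteration with simultaneous updates}
\subsection{Two subsystems}\label{sec:two}

A small example shows what a simultaneous update can do. Let $\dot x_i=u_i$ for $i=1,2$, let $\mat{Q}=\mat{R}=\mat{I}$, and start from the stabilizing feedback
\[
\mat{F}^0=-\begin{pmatrix}16&12\\12&16\end{pmatrix}.
\]
With the second row fixed, the Riccati equation of the first subsystem has the solution $\left(\begin{smallmatrix}5&5\\5&29/4\end{smallmatrix}\right)$. Its best response is thus $u_1=-5x_1-5x_2$. By symmetry the second subsystem chooses the same row. If both changes are made, the closed loop poles move from $(-28,-4)$ to $(-10,0)$.

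Two subsystems always recover from this. Suppose, however, that a third one has a very weak influence on the mode that has lost its stability. It will try to stabilize this mode alone, at a substantial control cost. To the pair, that cost is a penalty on the mode, and they answer it with a large gain. This restores the initial situation with the two modes exchanged. The proofs below make this mechanism precise.

\subsection{Arbitrary schedules}

Let $\mat{B}=(\mat{B}_1,\ldots,\mat{B}_n)$ and $\mat{R}=\diag(\mat{R}_1,\ldots,\mat{R}_n)$, and let $\mat{F}_i$ be the corresponding block rows of a feedback~$\mat{F}$. The \emph{best response} $g_i(\mat{F})$ is the optimal feedback of the LQR problem with the matrices
\begin{equation}
\mat{A}^{(i)}=\mat{A}+\sum_{j\ne i}\mat{B}_j\mat{F}_j,\qquad \mat{B}_i,\qquad
\mat{Q}^{(i)}=\mat{Q}+\sum_{j\ne i}\mat{F}_j\tp\mat{R}_j\mat{F}_j,\qquad \mat{R}_i .
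\label{eq:sub}
\end{equation}
A \emph{schedule} is an ordered partition $(\set{I}_1,\ldots,\set{I}_\ell)$ of $\{1,\ldots,n\}$ into non-empty groups. The groups are visited cyclically. The step belonging to a group $\set{I}$ is
\[
\mat{F}_i^{k+1}=g_i(\mat{F}^k)\quad(i\in\set{I}),\qquad \mat{F}_i^{k+1}=\mat{F}_i^k\quad(i\notin\set{I}),
\]
and $\ell$ steps form a \emph{sweep}. The iteration of~\cite{Kol14} has $\ell=n$, and the fully simultaneous one has $\ell=1$.

We call a schedule \emph{safe} if, for every LQR problem with $n$ subsystems and every stabilizing $\mat{F}^0$, all iterates exist and $\mat{F}^k\to\mat{F}\opt$.

\section{Convergence and divergence: continuous time systems}

We first determine the safe schedules, and afterwards show that the failure can be robust.

\bigskip
\begin{mdframed}
\begin{theorem}[Safe schedules]\label{thm:cont}
In continuous time the following hold.
\begin{enumerate}[(i)]
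\item A schedule is safe if and only if $n\le2$ or $\ell=n$.
\item For every other schedule, consider the uncoupled problem $\mat{A}=\mat{0}$, $\mat{B}=\mat{Q}=\mat{R}=\mat{I}$, with suitable subsystem dimensions in $\{1,2\}$. There is a stabilizing $\mat{F}^0$ whose iterates exist, are periodic, and never equal~$\mat{F}\opt$.
\item If $\ell=1$ and $n$ is sufficiently large, the orbit in (ii) can be chosen such that all iterates are stabilizing.
\end{enumerate}
\end{theorem}
\end{mdframed}
\bigskip

The proof takes four lemmas. For $\ell=n$ the first one is Koltai's result~\cite[Theorem~1]{Kol14}. We recall the argument, since our assumption on the initial guess differs from his.

\begin{lemma}\label{lem:safe}
Schedules with $\ell=n$ or $n\le2$ are safe.
\end{lemma}
\begin{myproof}
Let $\ell=n$. The updating subsystem could keep its feedback. Hence, by induction, its subproblem is stabilizable, all iterates are stabilizing, and their cost matrices $\mat{P}^k$ decrease to some $\bar{\mat{P}}\succeq\mat{P}\opt$. A freshly updated row equals $-\mat{R}_i^{-1}\mat{B}_i\tp\mat{P}^k$, so $\mat{F}^k\to-\mat{R}^{-1}\mat{B}\tp\bar{\mat{P}}$. In the limit, the Lyapunov equation relating $\mat{P}^k$ and $\mat{F}^k$ becomes~\eqref{eq:CARE}. Thus $\bar{\mat{P}}=\mat{P}\opt$.

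Let $n=2$ and $\ell=1$. Since $g_i(\mat{F})$ does not depend on $\mat{F}_i$, the sequences $\mat{F}_1^1,\mat{F}_2^2,\mat{F}_1^3,\ldots$ and $\mat{F}_2^1,\mat{F}_1^2,\mat{F}_2^3,\ldots$ are the rows computed by the two sequential runs starting at $\mat{F}^0$. Both runs converge.
\end{myproof}

Next we observe that the uncoupled problem contains problems with an arbitrary input matrix. The coupling is supplied by the initial guess.

\begin{lemma}\label{lem:lift}
Let $\mat{B}\in\R^{m\times r}$, and let $\mat{F}^k$ be an orbit of some schedule for the problem $(\mat{A},\mat{B},\mat{Q},\mat{R})=(-\mat{I},\mat{B},\mat{0},\mat{I})$. Then $-\mat{I}+\mat{F}^k\mat{B}$ is an orbit of the same schedule for the uncoupled problem $(\mat{0},\mat{I},\mat{I},\mat{I})$ on~$\R^r$. It is stabilizing exactly when $\mat{F}^k$ is.
\end{lemma}
\begin{myproof}
The last claim holds because $\mat{F}\mat{B}$ and $\mat{B}\mat{F}$ have the same non-zero eigenvalues. Write the uncoupled system as $\dot X=u$, and set $\tilde u=u+X$ and $x=\mat{B}X$. Then $\dot x=-x+\mat{B}\tilde u$. If $X(t)\to0$, then $x(t)\to0$ and
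\[
\int_0^\infty|X|^2+|u|^2\,dt=|X(0)|^2+\int_0^\infty|\tilde u|^2\,dt .
\]
The feedback $u=(-\mat{I}+\mat{F}\mat{B})X$ means $\tilde u=\mat{F}x$. Fix $\tilde u_j=\mat{F}_jx$ for $j\ne i$. Among the controls with $x(t)\to0$, the right hand side is minimized exactly by $\tilde u_i=g_i(\mat{F})x$. This choice stabilizes $X$ too, so it is the best response in the uncoupled problem.
\end{myproof}

From now on we work in the plane. Let $\mat{R}=\mat{I}$ and
\[
\mat{B}_1=e_+,\qquad\mat{B}_2=e_-,\qquad e_\pm=\tfrac1{\sqrt2}(1,\pm1)\tp ,
\]
and let $\mat{A}$, $\mat{Q}$ and $\mat{B}_3,\ldots,\mat{B}_n$ be diagonal $2\times2$ matrices. We call subsystems 1 and 2 \emph{the pair}; they will always be updated together. Every feedback can be written as
\[
u_1=-e_+\tp\mat{K}x,\qquad u_2=-e_-\tp\mat{K}x,\qquad u_j=-\mat{G}_jx\quad(j\ge3)
\]
with $2\times2$ matrices $\mat{K}$ and $\mat{G}_j$. We call it \emph{diagonal} if these matrices are. Set
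\[
\mat{H}=-\mat{A}+\sum_{j\ge3}\mat{B}_j\mat{G}_j,\qquad
\mat{\Omega}=\mat{H}\tp\mat{H}+\mat{Q}+\sum_{j\ge3}\mat{G}_j\tp\mat{G}_j,\qquad
\mat{T}=\mat{K}+\mat{H},
\]
so that the closed loop is $\dot x=-\mat{T}x$. Let $\mat{K}'$ be formed by the two best responses of the pair, and put $\mat{T}'=\mat{K}'+\mat{H}$, with the old~$\mat{H}$.

\begin{lemma}\label{lem:pair}
Consider a diagonal feedback with $\mat{T}=\diag(t_1,t_2)$ and $\mat{\Omega}=\diag(\alpha_1^2,\alpha_2^2)$, where $t_1\ne t_2$ and $\alpha_1,\alpha_2>0$. Then the best responses of the pair exist, and $\mat{T}'=\diag(t_1',t_2')$ is determined by
\begin{equation}
t_1'+t_2'=2\tau-t_1-t_2,\qquad t_2t_1'+t_1t_2'=2d,
\label{eq:lin}
\end{equation}
where $d,\tau>0$ are given by
\begin{equation}
d^2=\tfrac12(\alpha_1^2t_2^2+\alpha_2^2t_1^2),\qquad
\tau^2=2d+\tfrac12(t_1^2+t_2^2+\alpha_1^2+\alpha_2^2).
\label{eq:dtau}
\end{equation}
Moreover, for $a=1,2$,
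\begin{equation}
(t_a'-t_a)(t_a^2+\tau t_a+d)=(\alpha_a^2-t_a^2)(t_1+t_2).
\label{eq:res}
\end{equation}
\end{lemma}
\begin{myproof}
We have $\mat{A}^{(1)}=-\mat{H}-e_-e_-\tp\mat{K}=-\mat{T}+e_+e_+\tp\mat{K}$ and $\mat{Q}^{(1)}=\mat{\Omega}-\mat{H}\tp\mat{H}+\mat{K}\tp e_-e_-\tp\mat{K}$. The subproblem is controllable because $t_1\ne t_2$. An unobservable eigenvector $x$ with eigenvalue $\ii\omega$ would satisfy $e_-\tp\mat{K}x=0$ and hence $\mat{H}x=-\ii\omega x$. This forces $\omega=0$ and then $\mat{\Omega}x=0$, which is impossible. So the best response exists, also for all nearby feedbacks. For later use we derive its equations without assuming diagonality.

Let $\chi(s)=s^2+\tau s+d$ be the closed loop characteristic polynomial after updating only subsystem~1. Put
\[
v(s)=\adj(s\mat{I}-\mat{A}^{(1)})e_+=se_++v_0,\qquad v_0=\adj(\mat{T})e_+ .
\]
The return difference identity~\cite{Kal64} states that for imaginary $s$
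\[
|\chi(s)|^2=|\det(s\mat{I}-\mat{A}^{(1)})|^2+v^*\mat{Q}^{(1)}v .
\]
Since $(s\mat{I}+\mat{H})v=\det(s\mat{I}-\mat{A}^{(1)})e_+-(e_-\tp\mat{K}v)e_-$, the right hand side equals $|(s\mat{I}+\mat{H})v|^2+v^*(\mat{\Omega}-\mat{H}\tp\mat{H})v$. Comparing coefficients gives
\begin{equation}
d^2=v_0\tp\mat{\Omega}v_0,\qquad
\tau^2=2d+|v_0|^2+e_+\tp\mat{\Omega}e_++2v_0\tp(\mat{H}-\mat{H}\tp)e_+ ,
\label{eq:gen1}
\end{equation}
and $d,\tau>0$ by stability. On the other hand, $\tau$ and $d$ are the trace and the determinant of $\mat{T}+e_+e_+\tp(\mat{T}'-\mat{T})$, so
\begin{equation}
\tau=e_+\tp\mat{T}'e_++e_-\tp\mat{T}e_-,\qquad d=e_+\tp\mat{T}'v_0 .
\label{eq:gen2}
\end{equation}

The reflection $x_2\mapsto-x_2$ exchanges the members of the pair and preserves diagonal matrices. For a diagonal feedback the second best response therefore exists too, and $\mat{K}'$ is diagonal. Now \eqref{eq:gen1} and \eqref{eq:gen2} reduce to \eqref{eq:dtau} and~\eqref{eq:lin}. Finally, with $\{a,b\}=\{1,2\}$, these give
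\[
\chi(-t_a)=\tfrac12(t_a'-t_a)(t_b-t_a),\qquad
\chi(t_a)\chi(-t_a)=\tfrac12(\alpha_a^2-t_a^2)(t_b^2-t_a^2),
\]
and \eqref{eq:res} follows.
\end{myproof}

If $\alpha_1=\alpha_2=\alpha\ge0$, the solution of \eqref{eq:lin} and \eqref{eq:dtau} is
\begin{equation}
\begin{pmatrix}t_1'-\alpha\\t_2'-\alpha\end{pmatrix}
=f(t_1,t_2)\begin{pmatrix}t_1-\alpha\\\alpha-t_2\end{pmatrix},\qquad
f(t_1,t_2)=\frac{t_1-t_2}{t_1+t_2+\sqrt{2t_1^2+2t_2^2}} .
\label{eq:flip}
\end{equation}
The change of sign is the overshoot seen in section~\ref{sec:two}. We abbreviate $\gamma=f(1,0)=\sqrt2-1$.

At a diagonal feedback, the subproblem of a subsystem $j\ge3$ splits into two scalar problems of the form $\dot x=-Dx+\eta u$ with running cost $Cx^2+u^2$. If $D>0$ or $C>0$, the optimal gain (with the sign convention of $\mat{G}_j$) is
\begin{equation}
\frac{\sqrt{D^2+\eta^2C}-D}{\eta}=\frac{\eta C}{\sqrt{D^2+\eta^2C}+D}.
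\label{eq:weak}
\end{equation}
With these formulas we can close an orbit.

\begin{lemma}\label{lem:cycle}
Let $n\ge3$, $\{1,2\}\subset\set{I}_1$, $\mat{A}=-\mat{I}$ and $\mat{Q}=\mat{0}$. Put $\set{W}=\set{I}_2$ if $\ell\ge2$, and $\set{W}=\{3,\ldots,n\}$ if $\ell=1$. Let $\mat{B}_j=\eta\mat{I}$ for $j\in\set{W}$, and $\mat{B}_j=\eta^2\mat{I}$ for the remaining $j\ge3$.

For small $\eta>0$ there is a periodic orbit starting with $\mat{K}\ne\mat{0}$. Each group is, at some time, applied to a stabilizing feedback of this orbit. If $\ell=1$ and $n$ is large, the whole orbit is stabilizing.
\end{lemma}
\begin{myproof}
Start from a diagonal feedback with $\mat{I}+\mat{K}=\diag(p,q)$, where $p=\sigma q$ and $\sigma>1$, and with $\mat{G}=(\mat{G}_3,\ldots,\mat{G}_n)$ near zero. We follow two sweeps if $\ell\ge2$, and three if $\ell=1$. It suffices to arrive at the initial feedback with the diagonal entries of all matrices exchanged, because \eqref{eq:lin}, \eqref{eq:dtau} and \eqref{eq:weak} commute with this exchange.

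Let $\diag(p_1,q_1)$ be the value of $\mat{I}+\mat{K}$ after the first step. We introduce a further unknown $y\in\R$, continue the computation with $q_1$ \emph{replaced by} $\eta y$, and later impose $q_1=\eta y$ as an equation.

\smallskip
\emph{The limit $\eta=0$.} The modified computation extends smoothly to $\eta=0$ near
\[
\mat{G}=\mat{0},\qquad q=1+1/f(\sigma,1),
\]
as we now check. For the pair, smoothness follows from Lemma~\ref{lem:pair}, since $t_1\ne t_2$ in every step below. At the point in question \eqref{eq:flip}, with $\alpha=1$, gives $q_1=0$ and $p_1=1+f(\sigma,1)(p-1)>2$. For the other subsystems three cases of~\eqref{eq:weak} occur.
\begin{itemize}
\item If $D$ has a positive limit, the gain is smooth and vanishes at $\eta=0$.
\item In the second step, the members of $\set{W}$ have $D=\eta\hat D$ in the second coordinate, with limits $\hat D=y$ and $C=1$. Their gain $(\hat D^2+C)^{1/2}-\hat D$ is smooth, with limit $c(y)=\sqrt{y^2+1}-y$.
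\item If $\ell\ge2$, the subsystems with $\mat{B}_j=\eta^2\mat{I}$ subsequently have $D=\eta\hat D$ in the second coordinate, up to and including the next step of $\set{I}_1$. Here the limit of $\hat D$ is $y+|\set{W}|c(y)>0$. Their gain $\eta C/((\hat D^2+\eta^2C)^{1/2}+\hat D)$ is smooth and vanishes at $\eta=0$.
\end{itemize}
For $\ell=1$ the second step also applies \eqref{eq:flip} once more. The last update of the pair therefore has the limiting data
\[
(t_1,t_2)=(\bar p,\bar q):=\begin{cases}(p_1,0),&\ell\ge2,\\ \big(1+\gamma(p_1-1),\sqrt2\big),&\ell=1,\end{cases}
\qquad \alpha_1=1,\qquad\alpha_2^2=1+|\set{W}|c(y)^2 .
\]
We regard $\bar p>\bar q$ as functions of $\sigma$. Let $\diag(p_2,q_2)$ be the final value of $\mat{I}+\mat{K}$. If $p_2,q_2>0$, the last update of every subsystem $j\ge3$ falls under the first or the third case. The final $\mat{G}$ then vanishes identically at $\eta=0$. Positivity is needed here only for $\ell\ge2$. In that case \eqref{eq:lin} gives $q_2=\sqrt2\alpha_2$ and $p_2=(q_2^2+4q_2\bar p+2\bar p^2+2)^{1/2}-q_2-\bar p>0$.

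\smallskip
\emph{Closing the orbit.} Since $\bar p\ne\bar q$, we have to solve
\begin{enumerate}[(a)]
\item the final $\mat{G}$ is the initial one with exchanged entries;
\item $q_1=\eta y$;
\item $\bar qp_2+\bar pq_2=\bar qq+\bar pp$;
\item $p_2+q_2=p+q$.
\end{enumerate}
Fix $\sigma$ and let $\eta=0$. Then (a) says $\mat{G}=\mat{0}$, and (b) says $1-f(\sigma,1)(q-1)=0$. With $S=\bar qq+\bar pp$, equation (c) says $2d=S$, that is,
\begin{equation}
2\alpha_2^2=(S^2-2\bar q^2)/\bar p^2 .
\label{eq:alpha}
\end{equation}
The right hand side is at least $p^2>2$, because $q>\sqrt2$. The map $y\mapsto\alpha_2^2$ is a diffeomorphism from $\R$ onto $(1,\infty)$, so \eqref{eq:alpha} determines $y$. The Jacobian of (a)--(c) with respect to $(\mat{G},q,y)$ is block triangular with invertible diagonal blocks. On any compact interval of values of $\sigma$, the implicit function theorem thus gives a solution of (a)--(c) for small $\eta$, continuous in $(\sigma,\eta)$.

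At $\eta=0$ the defect $p_2+q_2-p-q$ in (d) has the sign of
\begin{align*}
\Delta&=4\tau^2-(p+q+\bar p+\bar q)^2\\
&=\frac{S^2-2\bar q^2}{\bar p^2}+4S+2\bar p^2+2\bar q^2+2-(p+q+\bar p+\bar q)^2 .
\end{align*}
For $\sigma=23/7$ we have $f(\sigma,1)=1/4$, $q=5$, $p=115/7$ and $p_1=34/7$. If $\ell\ge2$, this gives $\Delta=-2581/49$. If $\ell=1$, then $2.59<\bar p<2.6$, $S<50$ and $S/\bar p<19.2$, so
\[
\Delta<369+200+14+4+2-25.4^2<0 .
\]
As $\sigma\to\infty$, the numbers $q$ and $\bar q$ stay bounded and $\bar p/p\to\mu$, where $\mu=\gamma$ or $\mu=\gamma^2$. Hence $\Delta/p^2\to\mu^2+2\mu>0$. So the defect has opposite signs at the ends of some interval $[23/7,\sigma_1]$. This remains true for small $\eta>0$, and the intermediate value theorem solves~(d).

\smallskip
\emph{Stability.} For small $\eta$, the matrix $\mat{T}$ is close to $\diag(p,q)$ initially, and close to $\diag(q,p)$ after every step of the last sweep. This proves the claim about the groups. If $\ell=1$, the two intermediate values of $\mat{T}$ are $\diag(p_1,\eta y)+O(\eta^2)$ and $\diag(\bar p,\sqrt2)+O(\eta)$. The interval $[23/7,\sigma_1]$ and the right hand side of~\eqref{eq:alpha} do not depend on $n$. For large $n$ we therefore have $c(y)^2=(\alpha_2^2-1)/(n-2)<1$, and so $y>0$, throughout the interval.
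\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:cont}]
Lemma~\ref{lem:safe} gives one direction of (i), and the other follows from (ii). If $n\ge3$ and $\ell<n$, some group has at least two members. After relabeling the subsystems and shifting the groups cyclically, Lemma~\ref{lem:cycle} applies. The shift is undone by entering the orbit at a stabilizing feedback that precedes the original first group. Lemma~\ref{lem:lift} carries the orbit over to the uncoupled problem, whose optimal feedback is $-\mat{I}$. Since $\mat{B}$ has rank two and $\mat{K}\ne\mat{0}$, the new orbit contains a point different from $-\mat{I}$. Being periodic, it cannot contain this fixed point at all. This proves (ii) and~(iii).
\end{myproof}

\begin{remark}
Two states are needed. Let $m=1$ and $s_i=\mat{B}_i\mat{R}_i^{-1}\mat{B}_i\tp>0$ for all $i$. After the first sweep, $\mat{F}_i=-\mat{R}_i^{-1}\mat{B}_i\tp(\mat{P}\opt+E_i)$ with numbers $E_i\ge0$. If $-\lambda<0$ is the optimal closed loop pole, an update replaces $E_i$ by the root $E\ge0$ of
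\[
s_iE^2+2E\Big(\lambda+\sum_{j\ne i}s_jE_j\Big)=\sum_{j\ne i}s_jE_j^2 .
\]
Thus $E\le\frac12\max_jE_j$, and every schedule converges.
\end{remark}

The periodic orbits above were obtained by tuning the initial guess. The next theorem shows that divergence can also survive all small perturbations of the problem and of the initial guess.

\bigskip
\begin{mdframed}
\begin{theorem}[Robust divergence]\label{thm:blowup}
Consider continuous time problems with $m=2$ states and $n=3$ subsystems, of input dimensions $1,1,2$, all updated simultaneously. For every $\varrho>1$ there is a non-empty open set of pairs $(\mat{B},\mat{R})$, with $\mat{R}$ block diagonal, which has the following property. For each such pair, every $\mat{A}$ and every $\mat{Q}\succeq\mat{0}$, there is a non-empty open set of stabilizing initial guesses for which
\begin{enumerate}[(i)]
\item all subproblems are controllable and all iterates exist;
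\item $\|\mat{F}^k\|\ge c\varrho^k$ for all $k$, with some $c>0$; and
\item every third iterate is destabilizing.
\end{enumerate}
\end{theorem}
\end{mdframed}
\bigskip

Large gains make $\mat{A}$ and $\mat{Q}$ negligible, since the best responses satisfy
\begin{equation}
g_i(\lambda\mat{F};\mat{A},\mat{Q})=\lambda\,g_i(\mat{F};\mat{A}/\lambda,\mat{Q}/\lambda^2)\qquad(\lambda>0).
\label{eq:scale}
\end{equation}
We therefore look for a ray of feedbacks that is both expanding and attracting when $\mat{A}=\mat{Q}=\mat{0}$. In the planar setting above, take
\[
\mat{B}_3=\diag(\eta_1,\eta_2),\qquad\eta_1=\eta,\qquad\eta_2=\kappa\eta^2 .
\]
After one step $\mat{G}_3=\mat{B}_3\mat{P}$ with a symmetric $\mat{P}$, so we may use $(\mat{K},\mat{P})$ as coordinates. The new value $\mat{P}'$ is the stabilizing solution of
\begin{equation}
\mat{P}'\mat{B}_3^2\mat{P}'+\mat{K}\tp\mat{P}'+\mat{P}'\mat{K}=\mat{K}\tp\mat{K}.
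\label{eq:third}
\end{equation}
Let $\Phi$ denote nine steps of the iteration. Let $\Psi$ denote $\Phi$ followed by rescaling to $\mat{K}_{11}=1$, regarded as a map on the hyperplane $\mat{K}_{11}=1$. We treat diagonal and off-diagonal perturbations in two separate lemmas.

\begin{lemma}\label{lem:ray}
For every sufficiently large $\xi$ there is a $\kappa=\kappa(\xi)>0$ with the following property. For small $\eta>0$ there is a diagonal feedback $\mat{F}^*$ with $\mat{K}_{11}=1$ and $\Phi(\mat{F}^*)=\Lambda\mat{F}^*$, where $\Lambda\to\infty$ as $\eta\to0$. On diagonal perturbations, $D\Psi(\mat{F}^*)$ has spectral radius less than one.
\end{lemma}
\begin{myproof}
For $\mat{K}=\diag(p_1,p_2)$ and $\mat{P}=\diag(P_1,P_2)$ we have $\mat{H}=\diag(h_1,h_2)$ and
\[
h_a=\eta_a^2P_a,\quad t_a=p_a+h_a,\quad\alpha_a=\eta_aP_a\sqrt{1+\eta_a^2},\quad
P_a'=\frac{|p_a|\sqrt{1+\eta_a^2}-p_a}{\eta_a^2},
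\]
and $p_a'=t_a'-h_a$. As $\eta\to0$, we get $P_a'\sim p_a/2$ if $p_a>0$, and $P_a'\sim2|p_a|/\eta_a^2$ if $p_a<0$.

Start with $(p_1,p_2)=(1,-\rho)$, where $\rho>0$ is small, and with any $P_1,P_2>0$. For the moment $\kappa$ is free. Put
\begin{equation}
\beta=f(1,-\rho),\quad N=\frac{2\sqrt2\,\rho}{\kappa\eta^2},\quad
\xi=\frac{2\sqrt2\,\kappa\beta}{\gamma^3\rho},\quad
\zeta=\sqrt{\xi^2+4\xi+2}-1-\xi,
\label{eq:param}
\end{equation}
and assume $\xi>1$, so that $0<\zeta<1<\xi$. The leading terms of the iterates as $\eta\to0$ are
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cc|cc}
k&p_1&p_2&P_1&P_2\\\hline
0&1&-\rho&P_1&P_2\\
1&\beta&\beta\rho&1/2&2\rho/(\kappa^2\eta^4)\\
2&\beta&N&\beta/2&\beta\rho/2\\
3&-\gamma\beta&\gamma N&\beta/2&N/2\\
4&\gamma^2\beta&\gamma^2N&2\gamma\beta/\eta^2&\gamma N/2\\
5&2\sqrt2\gamma\beta/\eta&\gamma^3N&\gamma^2\beta/2&\gamma^2N/2\\
6&-2\sqrt2\gamma^2\beta/\eta&\gamma^4N&\sqrt2\gamma\beta/\eta&\gamma^3N/2\\
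7&2\sqrt2\gamma^3\beta/\eta&\gamma^5N&4\sqrt2\gamma^2\beta/\eta^3&\gamma^4N/2\\
8&\gamma^5N\xi&\gamma^5N\zeta&\sqrt2\gamma^3\beta/\eta&\gamma^5N/2\\
9&f(\xi,\zeta)\gamma^5N\xi&-f(\xi,\zeta)\gamma^5N\zeta&\gamma^5N\xi/2&\gamma^5N\zeta/2
\end{array}
\]
The last two columns follow from the formula for $P_a'$. For the first two, consider the step leaving row $k$.
\begin{itemize}
\item For $k=0,8$ the $\alpha_a$ and $h_a$ are negligible against the $p_a$, and \eqref{eq:flip} applies with $\alpha=0$.
\item For $k=1$ we have $(t_1,t_2)\to(\beta,(\beta+2)\rho)$, $\alpha_1\to0$ and $\alpha_2\sim N/\sqrt2$. Thus $\tau\sim\alpha_2/\sqrt2$ and $d\sim\alpha_2t_1/\sqrt2$, and \eqref{eq:res} gives $t_1'\sim t_1$ and $t_2'\sim\sqrt2\alpha_2$.
\item For $2\le k\le6$ the numbers $t_1,\alpha_1,\alpha_2$ are $o(t_2)$, so $2\tau-t_1-t_2\sim\gamma t_2$. By \eqref{eq:lin},
\[
t_1'=\frac{2d-t_1(2\tau-t_1-t_2)}{t_2-t_1},\qquad t_2'\sim\gamma t_2 .
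\]
For $k\ne4$ we have $\alpha_1=o(t_1)$, hence $d=o(t_1t_2)$ and $t_1'\sim-\gamma t_1$. For $k=4$ we have $t_1=o(\alpha_1)$, hence $t_1'\sim\sqrt2\alpha_1$.
\item For $k=7$ we have $(t_1,\alpha_1,\alpha_2)/t_2\to(0,\xi/\sqrt2,0)$, and \eqref{eq:lin} gives $(t_1',t_2')/t_2\to(\xi,\zeta)$.
\end{itemize}
In all cases $t_1\ne t_2$ and $h_a=o(t_a')$.

In these formulas every denominator has a non-zero leading term. Every radicand has as its leading term a positive multiple of an even power of $\eta$. By induction, each iterate is its table entry times a function that is analytic in $(\rho,P_1,P_2,\eta)$ at $\eta=0$ and equals one there. So $\Psi$, restricted to diagonal feedbacks, extends analytically to $\eta=0$. The limit map depends on $\rho$ alone:
\[
(\rho,P_1,P_2)\mapsto\Big(\frac\zeta\xi,\ \frac1{2f(\xi,\zeta)},\ \frac{\zeta}{2\xi f(\xi,\zeta)}\Big).
\]
Given a large $\xi$, set $\rho=\zeta/\xi$ and determine $\kappa$ from~\eqref{eq:param}. Then the limit map has a fixed point, and the only non-zero eigenvalue of its derivative there is
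\[
\Big(1-\frac\xi\zeta\frac{d\zeta}{d\xi}\Big)\Big(1-\frac\rho\beta\frac{d\beta}{d\rho}\Big).
\]
As $\xi\to\infty$ we have $\zeta\to1$, and the two subtracted terms are asymptotic to $1/\xi$ and $\sqrt2\rho$. The eigenvalue thus lies in $(0,1)$ for large $\xi$. By the implicit function theorem, the fixed point and the bound on the spectral radius persist for small $\eta>0$. Row~9 shows that $\Lambda$ is of order~$\eta^{-2}$.
\end{myproof}

Note that $\kappa(\xi)\to\gamma^2/(2\sqrt2)$ as $\xi\to\infty$. The unequal sizes of $\eta_1$ and $\eta_2$ were chosen so that an even number of steps separates rows 2 and~6 of the table. This is what removes the off-diagonal perturbations.

\begin{lemma}\label{lem:off}
The restriction of $D\Psi(\mat{F}^*)$ to off-diagonal perturbations of $(\mat{K},\mat{P})$ tends to zero if first $\eta\to0$ and then $\xi\to\infty$.
\end{lemma}
\begin{myproof}
Throughout, $o$, $O$ and $\sim$ refer to this iterated limit. By the reflection symmetry, the derivative of a step at a diagonal feedback maps off-diagonal perturbations to off-diagonal ones. In each row of the table let $a$ be the dominant coordinate and $b$ the other one. Thus $a=2$ for $2\le k\le7$, and $a=1$ otherwise. Put $P_{\max}=\max(P_1,P_2)$. We describe a perturbation by the scale invariant numbers
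\[
\varphi=\delta\mat{K}_{ab}/p_a,\qquad\psi=\delta\mat{K}_{ba}/p_a,\qquad\vartheta=\delta\mat{P}_{12}/P_{\max},
\]
which we take to be bounded. Then $\delta\mat{T}=\delta\mat{K}+\delta\mat{H}$, and
\begin{gather*}
\delta\mat{H}_{ab}=\eta_a^2P_{\max}\vartheta,\qquad\delta\mat{H}_{ba}=\eta_b^2P_{\max}\vartheta,\\
\nu:=\delta\mat{\Omega}_{12}=\big((1+\eta_1^2)h_1+(1+\eta_2^2)h_2\big)P_{\max}\vartheta .
\end{gather*}
Write $X=\delta\mat{T}'_{ab}$ and $Y=\delta\mat{T}'_{ba}$. Differentiating \eqref{eq:gen1} and \eqref{eq:gen2} gives
\begin{equation}
\begin{aligned}
2d\,\delta d&=-\alpha_a^2t_b\,\delta\mat{T}_{ab}-\alpha_b^2t_a\,\delta\mat{T}_{ba}+t_at_b\nu,\\
2\tau\,\delta\tau&=2\delta d-t_b\,\delta\mat{T}_{ab}-t_a\,\delta\mat{T}_{ba}+\nu+(t_b-t_a)(\delta\mat{H}_{ab}-\delta\mat{H}_{ba}),\\
X+Y&=2\delta\tau+\delta\mat{T}_{ab}+\delta\mat{T}_{ba},\\
t_aX+t_bY&=2\delta d+t_a'\,\delta\mat{T}_{ab}+t_b'\,\delta\mat{T}_{ba}.
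\end{aligned}
\label{eq:var}
\end{equation}
In every row $t_a\sim p_a$, and $p_b$, $t_b$, $\alpha_a$ are $o(t_a)$.

\smallskip
\emph{The pair, for $k\ne1,7$.} The table shows that $\alpha_b$, $t_b'$ and $\eta P_{\max}$ are $o(t_a)$, that $\tau\sim t_a/\sqrt2$, and that $t_a'\sim\gamma t_a$. Hence $\delta\mat{H}=o(t_a)$. Since $h_1\le\eta\alpha_1$ and $h_2\le\eta\alpha_2$, we also have $\nu=(\alpha_1+\alpha_2)\,o(t_a)$. Together with $\sqrt2d\ge\max(\alpha_1|t_2|,\alpha_2|t_1|)$, the first line of~\eqref{eq:var} gives $\delta d=o(t_a^2)$. The other lines become
\[
2\delta\tau=-\sqrt2t_a\psi+o(t_a),\qquad X+Y=t_a(\varphi-\gamma\psi)+o(t_a),\qquad X=\gamma t_a\varphi+o(t_a).
\]
As $1-\gamma=\sqrt2\gamma$, we obtain
\begin{equation}
(\varphi',\psi')=(\varphi,\sqrt2\varphi-\psi)+o(1).
\label{eq:invol}
\end{equation}

\emph{The pair, for $k=1,7$.} Now the table shows
\[
t_a=o(\alpha_b),\qquad P_{\max}=P_b,\qquad h_a=o(h_b),\qquad h_b=o(t_a),
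\]
and $\tau\sim\alpha_b/\sqrt2$, $d\sim\alpha_bt_a/\sqrt2$, $t_a'\sim t_a$, $t_b'\sim\sqrt2\alpha_b$. The ratio $\eta_a^2/\eta_b$ equals $1/\kappa$ or $\kappa^2\eta^3$, and is bounded in both cases. Therefore $\delta\mat{H}_{ab}=O(\alpha_b)$, and
\[
\delta\mat{T}_{ab}=\delta\mat{H}_{ab}+o(\alpha_b),\qquad\delta\mat{T}_{ba}=t_a\psi+o(t_a),\qquad\nu=\alpha_b^2\vartheta+o(\alpha_b^2).
\]
The first two lines of \eqref{eq:var} give $2\delta d=-\sqrt2\alpha_bt_a\psi+o(\alpha_bt_a)$ and $2\delta\tau=\sqrt2\alpha_b\vartheta+o(\alpha_b)$. In the last line the terms with $\psi$ cancel, and we find
\[
X=\delta\mat{H}_{ab}+o(\alpha_b),\qquad Y=\sqrt2\alpha_b\vartheta+o(\alpha_b).
\]
Recall that $\delta\mat{K}'=\delta\mat{T}'-\delta\mat{H}$, and that $b$ is the dominant coordinate of the next row. Hence
\begin{equation}
(\varphi',\psi')=(\vartheta,0)+o(1).
\label{eq:reset}
\end{equation}

\emph{The third subsystem.} Differentiating \eqref{eq:third} gives
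\[
\Big(|p_1|\sqrt{1+\eta_1^2}+|p_2|\sqrt{1+\eta_2^2}\Big)\,\delta\mat{P}'_{12}
=(p_a-P_a')\,\delta\mat{K}_{ab}+(p_b-P_b')\,\delta\mat{K}_{ba}.
\]
The factor on the left is asymptotic to $p_a$, and $P_a'\sim p_a/2$. So $\vartheta'=O(|\varphi|+|\psi|)$ in every step. For $k=6$ we have $p_a=o(P_b')$, and thus $\vartheta'=-\psi+o(1)$.

\smallskip
\emph{Nine steps.} All nine linear maps are bounded. We index the perturbations by the row number. By \eqref{eq:reset}, $\psi_2=o(1)$. The limit map in \eqref{eq:invol} is an involution, and it is applied four times between rows 2 and~6. Hence $\psi_6=o(1)$, and so $\vartheta_7=o(1)$. By \eqref{eq:reset} again, $\varphi_8$ and $\psi_8$ are $o(1)$. It follows that $\varphi_9$, $\psi_9$ and $\vartheta_9$ are $o(1)$.
\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:blowup}]
By Lemmas \ref{lem:ray} and \ref{lem:off} we can fix $\xi$, and then $\eta$, such that $\Lambda>\varrho^9$ and $D\Psi(\mat{F}^*)$ has spectral radius less than one. This remains true if $\mat{G}_3$ ranges over all matrices, since $\Psi$ maps into the subspace where $\mat{B}_3^{-1}\mat{G}_3$ is symmetric. In a suitable norm, every small closed ball $\set{V}$ around $\mat{F}^*$ in the hyperplane $\mat{K}_{11}=1$ is therefore mapped by $\Psi$ into its interior, and on $\set{V}$ the map $\Phi$ multiplies $\mat{K}_{11}$ by more than~$\varrho^9$.

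Along the orbit of $\mat{F}^*$ all subproblems are controllable. The closed loop has a positive eigenvalue in rows $0,3,6$, and is stable in row~8. Take $\set{V}$ so small that these properties hold for all starting points in $\set{V}$, and that the nine iterates stay away from zero.

By section~\ref{sec:notation} and the compactness of $\set{V}$, all of this persists if $(\mat{B},\mat{R})$ is perturbed slightly and $\mat{A}$, $\mat{Q}$ are sufficiently small. Here $\mat{K}_{11}$ keeps its meaning as a fixed linear functional of $\mat{F}$. For arbitrary $\mat{A}$ and $\mat{Q}$, it follows from \eqref{eq:scale} that the set
\[
\set{C}=\{\lambda\mat{F}:\ \mat{F}\in\set{V},\ \lambda\ge\lambda_0\}
\]
is mapped into itself by nine steps if $\lambda_0$ is large, and that $\lambda$ grows by a factor of at least $\varrho^9$ each time. This gives (i)--(iii) for orbits starting in $\set{C}$. Finally, a large multiple of the feedback in row~8 is stabilizing, has controllable subproblems, and is mapped into the interior of $\set{C}$ by one step. A neighborhood of it is the required set of initial guesses.
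\end{myproof}

\begin{remark}
Taking $\mat{A}=-\mat{I}$, $\mat{Q}=\mat{0}$ and $\mat{R}=\mat{I}$, Lemma~\ref{lem:lift} yields exponentially divergent orbits for three uncoupled integrators of dimensions $1,1,2$. The matrix $\mat{B}$ is now encoded in the initial guess, so arbitrarily large growth rates $\varrho$ occur in this one problem. We do not claim that these initial guesses form an open set there.
\end{remark}

\section{Convergence and divergence: discrete time systems}

The local behavior of the iteration is different in discrete time~\cite{Kol14}. The safe schedules, however, are the same.

\bigskip
\begin{mdframed}
\begin{theorem}[Safe schedules]\label{thm:disc}
In discrete time a schedule is safe if and only if $n\le2$ or $\ell=n$. For every other schedule, consider the uncoupled problem $\mat{A}=\mat{Q}=\mat{R}=\mat{I}$, $\mat{B}=\varepsilon\mat{I}$, with suitable subsystem dimensions in $\{1,2\}$. If $\varepsilon>0$ is sufficiently small, there is a stabilizing $\mat{F}^0$ whose iterates exist, are periodic, and never equal~$\mat{F}\opt$.
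\end{theorem}
\end{mdframed}
\bigskip

\begin{myproof}
Let $\ell=n$; compare~\cite[Theorem~8]{Kol14}. As before, the iterates are stabilizing and their cost matrices decrease to some $\bar{\mat{P}}\succeq\mat{P}\opt$. The iterates are bounded, because $(\mat{F}^k)\tp\mat{R}\mat{F}^k\preceq\mat{P}^k$. Completing the square in the subproblem gives
\[
\mat{P}^k-\mat{P}^{k+1}\succeq(\mat{F}^k-\mat{F}^{k+1})\tp\mat{R}(\mat{F}^k-\mat{F}^{k+1}),
\]
so $\mat{F}^k-\mat{F}^{k+1}\to\mat{0}$. The freshly updated block row of $\mat{R}\mat{F}^k+\mat{B}\tp\mat{P}^k(\mat{A}+\mat{B}\mat{F}^k)$ vanishes. Hence every accumulation point $\bar{\mat{F}}$ satisfies $\mat{R}\bar{\mat{F}}+\mat{B}\tp\bar{\mat{P}}(\mat{A}+\mat{B}\bar{\mat{F}})=\mat{0}$. Together with the limiting Lyapunov equation this is~\eqref{eq:DARE}, so $\bar{\mat{F}}=\mat{F}\opt$. The case $n=2$, $\ell=1$ follows as in Lemma~\ref{lem:safe}.

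For the other schedules we perturb the orbit of Lemma~\ref{lem:cycle}. Let $\mat{B}$ be the planar input matrix used there, and write the uncoupled system as $X(k+1)=X(k)+\varepsilon u(k)$. Its optimal feedback is $-\lambda\mat{I}$, where $\lambda>0$ solves $\lambda^2+\varepsilon\lambda=1$. With $\tilde u=u+\lambda X$ and $x=\mat{B}X$ we have, whenever $X(k)\to0$,
\begin{gather*}
\sum_{k\ge0}|X(k)|^2+|u(k)|^2=\frac{|X(0)|^2}{\varepsilon\lambda}+\frac1{\lambda^2}\sum_{k\ge0}|\tilde u(k)|^2,\\
x(k+1)=x(k)+\varepsilon\big(-\lambda x(k)+\mat{B}\tilde u(k)\big).
\end{gather*}
By the argument of Lemma~\ref{lem:lift}, with the correspondence $\mat{F}\mapsto-\lambda\mat{I}+\mat{F}\mat{B}$, it suffices to find the orbit for this planar system with the cost $\varepsilon\sum|\tilde u|^2$.

Let $\mat{A}^{(i)}$ and $\mat{Q}^{(i)}$ be given by \eqref{eq:sub} with $\mat{A}=-\lambda\mat{I}$, $\mat{Q}=\mat{0}$ and $\mat{R}=\mat{I}$. After division by $\varepsilon$, the Riccati equation and the best response of subsystem $i$ read
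\begin{align*}
\mat{0}&=(\mat{A}^{(i)})\tp\mat{P}+\mat{P}\mat{A}^{(i)}+\varepsilon(\mat{A}^{(i)})\tp\mat{P}\mat{A}^{(i)}
+(\mat{I}+\varepsilon\mat{A}^{(i)})\tp\mat{P}\mat{B}_i\mat{F}_i'+\mat{Q}^{(i)},\\
\mat{F}_i'&=-(\mat{I}+\varepsilon\mat{B}_i\tp\mat{P}\mat{B}_i)^{-1}\mat{B}_i\tp\mat{P}(\mat{I}+\varepsilon\mat{A}^{(i)}).
\end{align*}
At $\varepsilon=0$ we have $\lambda=1$, and these are the continuous time equations. Their stabilizing solution continues smoothly in $\varepsilon$ by the implicit function theorem. For small $\varepsilon>0$ the continuation is stabilizing in discrete time, because the closed loop is $\mat{I}+\varepsilon\mat{M}$ with $\mat{M}$ close to a Hurwitz matrix. By uniqueness of stabilizing solutions, the steps still preserve diagonal feedbacks and commute with the exchange of coordinates.

Now fix a small $\eta>0$ in the proof of Lemma~\ref{lem:cycle}. Equations (a)--(c) have a compact curve of solutions, parametrized by $\sigma$, along which their Jacobian is invertible. The defect in (d) has opposite signs at the ends of this curve. Both facts persist for small $\varepsilon$, and so does the stability of the feedbacks with $\mat{T}$ close to $\diag(p,q)$ or $\diag(q,p)$. This gives the periodic orbit, and we conclude as in the proof of Theorem~\ref{thm:cont}.
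\end{myproof}

\begin{remark}[Pairs]
If all groups have at most two members, the failure cannot be seen by linearization in discrete time either. By~\cite[Theorem~10]{Kol14}, the linearized step of a group acts on each column $e$ of $\mat{F}-\mat{F}\opt$ as a block Jacobi step for $\mat{Z}=\mat{R}+\mat{B}\tp\mat{P}\opt\mat{B}$. Let $\mat{Z}_{\set{I}}$ be the principal submatrix of the group, $\mat{D}$ its block diagonal part, and $\delta$ the change of $e$. The step decreases $e\tp\mat{Z}e$ by $\delta\tp(2\mat{D}-\mat{Z}_{\set{I}})\delta$. For at most two blocks, $2\mat{D}-\mat{Z}_{\set{I}}$ is congruent to $\mat{Z}_{\set{I}}$, hence positive definite. A sweep therefore strictly decreases $e\tp\mat{Z}e$ unless $e=0$. Such schedules converge locally for every problem, and yet they are unsafe as soon as $n\ge3$ and one group is a pair.
\end{remark}

\end{document}
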